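\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[ruled,linesnumbered,noend,vlined]{algorithm2e}
\usepackage[a4paper,margin=1.3in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vphi}{\varphi}
\newcommand{\mL}{\mathcal{L}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[A one-lemma convergence proof for multilevel BPGD]{A One-Lemma Convergence Proof for Multilevel Bregman Proximal Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

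\begin{document}

\begin{abstract}
Elshiaty and Petra proved that multilevel Bregman proximal gradient descent converges linearly, with an explicit gain from every coarse correction. We give a short, self-contained proof of their estimate with the same hypotheses and constants. A smoothing step and a coarse correction use the same kind of model, namely a linear term plus a Bregman divergence, and one elementary lemma about such models handles both. The argument covers V-cycles of any depth, where it also accounts for post-smoothing on the coarse levels and restores a factor missing from the original multilevel formula.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Let $f$ be a differentiable convex function on a closed convex set $C\subseteq\R^n$. This note concerns the problem
\begin{equation}\label{eq:problem}
  f^{\min}=\min_{x\in C}f(x)
\end{equation}
when $f$ is smooth relative to a reference function $\vphi$, in the sense of \cite{BBT,LFN}. The basic method for \eqref{eq:problem} is \emph{Bregman proximal gradient descent (BPGD)}. In the multilevel variant of Elshiaty and Petra \cite{EP}, a BPGD step may be preceded by a line search along a direction computed on coarser grids. Their main result \cite[Theorem~3.6]{EP} states that, under a Polyak--\L{}ojasiewicz (PL) type condition,
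\begin{equation}\label{eq:main}
  f(x^k)-f^{\min}\le(1-r)^k\bigl(f(x^0)-f^{\min}\bigr)-\sum_{j=0}^{k-1}(1-r)^{k-j}\rho^j .
\end{equation}
Here $1-r$ is the single-level contraction factor, and $\rho^j\ge0$ is a weighted sum of Bregman divergences between the coarse iterates of iteration $j$.

\subsection*{Related work}
The coarse model goes back to Nash \cite{Nash}. The Bregman PL condition, and the single-level contraction it implies, are due to Bauschke et al.\ \cite{BBCTW}. The proof of \eqref{eq:main} in \cite{EP} quotes a sufficient descent lemma from \cite{Teboulle}. It combines this lemma with first-order coherence to prove a descent direction proposition, which carries a range hypothesis and uses that the coarse iterates move. That proposition then feeds into the Armijo rule. For more than two levels, \cite{EP} outlines how to propagate bounds on directional derivatives through the hierarchy. Lunk, Scott and Bungert \cite{LSB} adapt the two-level analysis to a stochastic method without line search, with separate lemmas for the fine and coarse steps.

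The ingredients used below are known. M\"uller, Petra and Zisler \cite[(3.8)]{MPZ} wrote Nash's model as a linear term plus a Bregman divergence and used this form to obtain descent directions; see also \cite[Lemma~2.1]{VEP}. In distributed optimization, Shamir, Srebro and Zhang \cite{SSZ} observed that minimizing a linearly corrected objective is a mirror descent step. Expanding a model about its minimizer is the standard proof of the three-point inequality, cf.\ \cite{CT,Tseng}.

\subsection*{Contribution and organization}
We treat the BPGD subproblem and the coarse model as one object. It vanishes at its starting point and has the same Bregman divergence as the function that generates it. These two facts bound the change of the objective in every step of the algorithm, and \eqref{eq:main} follows by adding the bounds. No descent lemma is imported, the gradient of the coarse model is never computed, and neither the descent direction proposition nor its side conditions are needed. The simplification is structural: the underlying elementary inequalities are those behind \cite{EP}, but they now form a single lemma that serves every step on every level.

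Section~\ref{sec:bpgd} states the assumptions and proves the lemma. Section~\ref{sec:ml} derives \eqref{eq:main}, first for two levels and then for V-cycles. Appendix~\ref{app} shows that our correction to the multilevel formula is necessary.

\subsection*{Notation}
The relative interior of $C$ is $\ri C$, and $e(x):=f(x)-f^{\min}$. The Bregman divergence of a function $h$ is
\[
  D_h(u,x):=h(u)-h(x)-\la\nabla h(x),u-x\ra .
\]
It is nonnegative for convex $h$ and is unchanged when an affine function is added to $h$.

\section{Bregman proximal gradient descent}\label{sec:bpgd}
Let $g$ be an objective on a closed convex set $K$, and let $\vphi$ be a strictly convex reference function. The \emph{BPGD step} from $x\in K$ with step size $\tau>0$ is
\begin{equation}\label{eq:step}
  x_\tau^+:=\argmin_{u\in K}\ \la\nabla g(x),u-x\ra+\tfrac1\tau D_\vphi(u,x).
\end{equation}
We call $g$ \emph{$L$-smooth relative to $\vphi$} on $K$ if $L\vphi-g$ is convex on the part of $K$ where $\vphi$ is finite. We use this only in the form $D_g\le LD_\vphi$. As is implicit in \cite{EP}, all iterates lie in an open set on which the objective and the reference function of their level are differentiable, so that the updates and divergences are defined.

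On the fine level, where $g=f$ and $K=C$, the hypotheses of \cite{EP} are the following.

\begin{assumption}[Solvability]\label{ass:A}
The function $f$ is $L$-smooth relative to $\vphi$ on $C$. For $x\in\ri C$, problem \eqref{eq:step} has a unique solution, which lies in $\ri C$.
\end{assumption}

\begin{assumption}[PL-like condition]\label{ass:B}
There are $\theta:(0,\infty)\to(0,\infty)$ and $\eta>0$ such that, for all $x\in\ri C$,
\[
  D_\vphi(x,x_\tau^+)\ge\theta(\tau)D_\vphi(x,x_1^+)
  \qquad\text{and}\qquad
  D_\vphi(x,x_1^+)\ge\eta\,e(x).
\]
\end{assumption}

The multilevel method uses one other kind of step. Fix $\sigma\in(0,1)$. An \emph{Armijo step} for $g$ from $x$ along $d$ is a point $z=x+\alpha d$, with $\alpha>0$, such that
\begin{equation}\label{eq:armijo}
  g(z)-g(x)\le\sigma\alpha\la\nabla g(x),d\ra .
\end{equation}

\subsection{Properties of Bregman models}
Given a linear map $P$, a convex function $h$ and a starting point $a$, define a \emph{model} of $g$ at $x$ by
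\begin{equation}\label{eq:model}
  M(w):=\la\nabla g(x),P(w-a)\ra+D_h(w,a).
\end{equation}
Both terms vanish at $a$, and $M-h$ is affine. Hence
\begin{equation}\label{eq:facts}
  M(a)=0\qquad\text{and}\qquad D_M=D_h .
\end{equation}
The function minimized in \eqref{eq:step} is the model with $(P,h,a)=(I,\vphi/\tau,x)$.

\begin{lemma}[Steps are bounded by their models]\label{lem}\leavevmode
\begin{enumerate}
\item[(a)] Let $D_g\le LD_\vphi$ and $0<\tau\le L^{-1}$. Then the BPGD step $y=x_\tau^+$ and its model $M$ satisfy
\[
  g(y)-g(x)\le M(y)\le-\tfrac1\tau D_\vphi(x,y).
\]
\item[(b)] For any model \eqref{eq:model}, an Armijo step $z=x+\alpha P(w-a)$ satisfies
\[
  g(z)-g(x)\le\sigma\alpha M(w).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first inequality is $D_g(y,x)\le\frac1\tau D_\vphi(y,x)$ rearranged. Since $y$ minimizes $M$ on the convex set $K\ni x$, we have $\la\nabla M(y),x-y\ra\ge0$. Thus \eqref{eq:facts} gives
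\[
  \tfrac1\tau D_\vphi(x,y)=D_M(x,y)\le M(x)-M(y)=-M(y).
\]
(b) Add $\sigma\alpha D_h(w,a)\ge0$ to the right-hand side of \eqref{eq:armijo}.
\end{proof}

\section{Multilevel Bregman proximal gradient descent}\label{sec:ml}

\subsection{Two-level BPGD}

\subsubsection{Coarse model}
Let $f_H$ be a convex function on $\R^{n_H}$, let $P:\R^{n_H}\to\R^n$ be linear, and put $R=P^\top$. At the iterate $x^k$, set $a=Rx^k$. Nash's coarse objective is
\[
  w\mapsto f_H(w)+\la R\nabla f(x^k)-\nabla f_H(a),w-a\ra .
\]
Subtracting the constant $f_H(a)$ changes no iterate and leaves
\begin{equation}\label{eq:psi}
  \psi^k(w):=\la\nabla f(x^k),P(w-a)\ra+D_{f_H}(w,a),
\end{equation}
which is the model \eqref{eq:model} with $h=f_H$. The coarse constraint is a closed convex set $C_H^k\ni a$ such that $x^k+P(C_H^k-a)\subseteq C$.

\begin{assumption}[Coarse solvability]\label{ass:C}
For every $k$, the function $f_H$ is $L_H$-smooth on $C_H^k$ relative to a reference function $\vphi_H$, and the BPGD subproblems for $\psi^k$ on $C_H^k$ have unique solutions.
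\end{assumption}

Algorithm~\ref{alg} is the two-level method of \cite{EP}. The rule that triggers a coarse correction may be arbitrary. The line search tries $\alpha=\bar\alpha,\beta\bar\alpha,\beta^2\bar\alpha,\dots$, where $\bar\alpha>0$ and $\beta\in(0,1)$, until it finds an Armijo step in $\ri C$. Section~\ref{sec:defined} checks that it terminates.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Two-level BPGD \cite{EP}}\label{alg}
choose $x^0\in\ri C$\;
\For{$k=0,1,2,\dots$}{
  \eIf{$x^k$ triggers a coarse correction}{
    $x_H^{0,k}=Rx^k$\;
    compute $x_H^{1,k},\dots,x_H^{m,k}$ by BPGD steps for $\psi^k$ on $C_H^k$, using $\vphi_H$ and $\tau_H$\;
    find an Armijo step $z^{k+1}=x^k+\alpha_kP(x_H^{m,k}-x_H^{0,k})$ for $f$\;
  }{
    $z^{k+1}=x^k$\;
  }
  $x^{k+1}=(z^{k+1})_\tau^+$\;
}
\end{algorithm}

\subsubsection{Convergence}
We can now prove the main theorem of \cite{EP}.

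\begin{theorem}\label{thm:two}
Suppose that Assumptions~\ref{ass:A}, \ref{ass:B} and~\ref{ass:C} hold, and let $\tau\in(0,L^{-1}]$ and $\tau_H\in(0,L_H^{-1}]$. Put $r:=\theta(\tau)\eta/\tau$. Let
\[
  \rho^j:=\frac{\sigma\alpha_j}{\tau_H}\sum_{i=1}^mD_{\vphi_H}\bigl(x_H^{i-1,j},x_H^{i,j}\bigr)
\]
if $x^j$ triggers a coarse correction, and $\rho^j:=0$ otherwise. Then the iterates of Algorithm~\ref{alg} satisfy \eqref{eq:main} for all $k$, and $f(x^k)\to f^{\min}$.
\end{theorem}

\begin{proof}
By \eqref{eq:facts}, the model $\psi^k$ starts at the value $0$, and $D_{\psi^k}=D_{f_H}\le L_HD_{\vphi_H}$. So Lemma~\ref{lem}(b), followed by Lemma~\ref{lem}(a) for each coarse step, gives
\[
  f(z^{k+1})-f(x^k)\le\sigma\alpha_k\psi^k(x_H^{m,k})
  =\sigma\alpha_k\sum_{i=1}^m\bigl[\psi^k(x_H^{i,k})-\psi^k(x_H^{i-1,k})\bigr]\le-\rho^k .
\]
Thus, with or without a coarse correction,
\begin{equation}\label{eq:gain}
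  e(z^{k+1})\le e(x^k)-\rho^k .
\end{equation}
For every $z\in\ri C$, Lemma~\ref{lem}(a) and Assumption~\ref{ass:B} give
\begin{equation}\label{eq:contract}
  0\le e(z_\tau^+)\le e(z)-\tfrac1\tau D_\vphi(z,z_\tau^+)\le(1-r)\,e(z).
\end{equation}
If $r\le1$, we obtain $e(x^{k+1})\le(1-r)\bigl(e(x^k)-\rho^k\bigr)$. Induction on $k$ yields \eqref{eq:main}, and $e(x^k)\to0$ because $r>0$ and $\rho^j\ge0$. If $r>1$, then \eqref{eq:contract} forces $e=0$ on $\ri C$ and \eqref{eq:gain} forces $\rho^k=0$, so both sides of \eqref{eq:main} vanish.
\end{proof}

\begin{remark}
In the statement of \cite[Theorem~3.6]{EP}, the coarse iterates in $\rho^j$ carry the index $j-1$, which is undefined for $j=0$. This is a misprint: the proof given there pairs each Armijo step size with the coarse iterates of the same iteration, as we do.
\end{remark}

\subsection{Multilevel BPGD}
For each level $\ell\ge1$, let $f_\ell$ be a convex function on $\R^{n_\ell}$, let $\vphi_\ell$ be a reference function, and let $P_{\ell-1}:\R^{n_\ell}\to\R^{n_{\ell-1}}$ be linear, where $n_0=n$. We describe iteration $k$ of the V-cycle in \cite[Section~3.3]{EP}. We omit the index $k$ from the quantities within the cycle and normalize the models as in \eqref{eq:psi}.

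Let $\mL$ be the deepest level visited. If $\mL=0$, then $z^{k+1}=x^k$. Otherwise put $\psi_0=f$, $C_0=C$ and $y_0=x^k$, and perform two sweeps.

\smallskip\noindent\emph{Downward sweep.}
For $\ell=1,\dots,\mL$, set $a_\ell=P_{\ell-1}^\top y_{\ell-1}$ and
\[
  \psi_\ell(w):=\la\nabla\psi_{\ell-1}(y_{\ell-1}),P_{\ell-1}(w-a_\ell)\ra+D_{f_\ell}(w,a_\ell).
\]
Choose a closed convex set $C_\ell\ni a_\ell$ with $y_{\ell-1}+P_{\ell-1}(C_\ell-a_\ell)\subseteq C_{\ell-1}$. Starting from $a_\ell$, take $m_\ell$ BPGD steps for $\psi_\ell$ on $C_\ell$, using $\vphi_\ell$ and $\tau_\ell$. Call the result $y_\ell$.

\smallskip\noindent\emph{Upward sweep.}
Set $w_\mL=y_\mL$. For $\ell=\mL-1,\dots,0$, backtrack to a feasible Armijo step
\[
  z_\ell=y_\ell+\alpha_\ell P_\ell(w_{\ell+1}-a_{\ell+1})
\]
for $\psi_\ell$. If $\ell\ge1$, let $w_\ell$ be the BPGD step from $z_\ell$. The sweep ends with $z^{k+1}:=z_0\in\ri C$.

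\smallskip
In all cases the new iterate is $x^{k+1}=(z^{k+1})_\tau^+$.

\begin{assumption}\label{ass:D}
In every iteration and on every visited level $\ell\ge1$, the function $f_\ell$ is $L_\ell$-smooth relative to $\vphi_\ell$ on $C_\ell$, and the BPGD subproblems have unique solutions.
\end{assumption}

\subsubsection{Convergence}
Let $S_\ell$ be the sum of $D_{\vphi_\ell}(u,u^+)/\tau_\ell$ over all BPGD steps $u\mapsto u^+$ taken on level $\ell$ during iteration $k$, in either sweep. Define
\begin{equation}\label{eq:rho}
  \rho^k:=\sum_{\ell=1}^{\mL}\nu_\ell S_\ell,
  \qquad
  \nu_\ell:=\prod_{j=0}^{\ell-1}\sigma\alpha_j .
\end{equation}

\begin{theorem}\label{thm:multi}
Suppose that Assumptions~\ref{ass:A}, \ref{ass:B} and~\ref{ass:D} hold, and let $\tau\in(0,L^{-1}]$ and $\tau_\ell\in(0,L_\ell^{-1}]$. Then the V-cycle iterates satisfy \eqref{eq:main} with $r=\theta(\tau)\eta/\tau$ and $\rho^k$ from \eqref{eq:rho}, and $f(x^k)\to f^{\min}$.
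\end{theorem}

\begin{proof}
The coarse levels entered the proof of Theorem~\ref{thm:two} only through \eqref{eq:gain}, so it suffices to verify that inequality. It is trivial if $\mL=0$. Otherwise let $1\le\ell\le\mL$. Since $\psi_\ell(a_\ell)=0$, adding the bounds of Lemma~\ref{lem} over the steps on level $\ell$ gives
\begin{equation}\label{eq:level}
  \psi_\ell(w_\ell)\le-S_\ell+\sigma\alpha_\ell\,\psi_{\ell+1}(w_{\ell+1}),
\end{equation}
where the last term is absent for $\ell=\mL$. On the fine level, Lemma~\ref{lem}(b) gives $f(z^{k+1})-f(x^k)\le\nu_1\psi_1(w_1)$. Add to this the inequalities \eqref{eq:level} with weights $\nu_\ell$. As $\nu_{\ell+1}=\sigma\alpha_\ell\nu_\ell$, all model values cancel, and \eqref{eq:gain} remains.
\end{proof}

\begin{remark}
Formula \eqref{eq:rho} differs in two ways from the one in \cite[Section~3.3.1]{EP}. First, $S_\ell$ includes the post-smoothing step, which can only improve the bound. Second, the product starts at $j=0$ rather than $j=1$. The extra factor $\sigma\alpha_0$ is present in the two-level theorem of \cite{EP}, and the estimate is false without it; see Appendix~\ref{app}.
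\end{remark}

\subsubsection{Well-definedness}\label{sec:defined}
Inequality \eqref{eq:level} also shows that all line searches terminate, including the one in Algorithm~\ref{alg}, which is the case $\mL=1$. We claim, for $\ell=\mL,\dots,1$, that $w_\ell$ is defined and that
\begin{equation}\label{eq:alt}
  \psi_\ell(w_\ell)\le0,\quad\text{with equality only if }w_\ell=a_\ell .
\end{equation}
By strict convexity of $\vphi_\ell$, the equality $S_\ell=0$ means that no BPGD step on level $\ell$ moves. Hence \eqref{eq:level} gives \eqref{eq:alt} for $\ell=\mL$.

Suppose that \eqref{eq:alt} holds on level $\ell+1$, where $\ell\ge0$, and put $d=P_\ell(w_{\ell+1}-a_{\ell+1})$. Then either $d=0$ or
\[
  \la\nabla\psi_\ell(y_\ell),d\ra\le\psi_{\ell+1}(w_{\ell+1})<0 .
\]
In both cases \eqref{eq:armijo} holds for all small $\alpha>0$, since $\sigma<1$. The points $y_\ell+\alpha d$ with $0<\alpha<1$ are feasible because $y_\ell$ and $y_\ell+d$ lie in $C_\ell$. For $\ell=0$ they lie in $\ri C$ because $y_0$ does. So the line search on level $\ell$ terminates. If $\ell\ge1$, then \eqref{eq:level} gives $\psi_\ell(w_\ell)\le0$. Equality forces $S_\ell=0$ and $d=0$, hence $w_\ell=a_\ell$. This proves the claim.

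\section{Conclusion}
The convergence estimate for multilevel BPGD follows from one lemma about the model \eqref{eq:model}, applied to each step of the cycle, together with the PL condition on the fine level. The proof uses neither the convexity of $f$, nor the coarse correction condition, nor any rank or range condition on the transfer operators. Strict convexity of the reference functions is used only to show that the line searches terminate.

\appendix
\section{An example for the multilevel weights}\label{app}
Take $C=\R^2$, $f=\vphi=\frac12\|\cdot\|_2^2$, $L=1$ and $\tau=\frac12$. Then $x_t^+=(1-t)x$ and $D_\vphi(x,x_t^+)=t^2f(x)$. So Assumption~\ref{ass:B} holds with $\theta(t)=t^2$ and $\eta=1$, and $r=\frac12$. Use one coarse level with
\[
  C_1=\R,\qquad P_0w=(w,0),\qquad f_1(w)=\vphi_1(w)=\tfrac14w^2,\qquad L_1=\tau_1=m_1=1 .
\]
At $x^0=(1,0)$, the fine and restricted gradients both have norm $1$, and both constrained criticality measures of \cite{EP} are infinite. Either version of the criterion in \cite{EP} therefore triggers a coarse correction.

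The coarse model is $\psi_1(w)=(w-1)+\frac14(w-1)^2$. The BPGD step moves from $1$ to $-1$, so $S_1=1$. Without the factor $\sigma\alpha_0$ we would have $\rho^0=1$, and \eqref{eq:main} would assert $f(x^1)\le\frac14-\frac12<0$, which is impossible. With the factor, and with $\sigma=\beta=\frac12$ and $\bar\alpha=1$, the line search returns $\alpha_0=\frac12$. Then $\rho^0=\frac14$ and $x^1=0$, and \eqref{eq:main} reads $0\le\frac18$.

\begin{thebibliography}{99}

\bibitem{BBCTW}
H.~H. Bauschke, J.~Bolte, J.~Chen, M.~Teboulle, and X.~Wang.
On linear convergence of non-Euclidean gradient methods without strong convexity and Lipschitz gradient continuity.
\emph{J. Optim. Theory Appl.}, 182:1068--1087, 2019.

\bibitem{BBT}
H.~H. Bauschke, J.~Bolte, and M.~Teboulle.
A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications.
\emph{Math. Oper. Res.}, 42(2):330--348, 2017.

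\bibitem{CT}
G.~Chen and M.~Teboulle.
Convergence analysis of a proximal-like minimization algorithm using Bregman functions.
\emph{SIAM J. Optim.}, 3(3):538--543, 1993.

\bibitem{EP}
Y.~Elshiaty and S.~Petra.
Multilevel Bregman proximal gradient descent.
arXiv:2506.03950, 2025.

\bibitem{LFN}
H.~Lu, R.~M. Freund, and Y.~Nesterov.
Relatively smooth convex optimization by first-order methods, and applications.
\emph{SIAM J. Optim.}, 28(1):333--354, 2018.

\bibitem{LSB}
Y.~Lunk, S.~J. Scott, and L.~Bungert.
Sparse training of neural networks based on multilevel mirror descent.
arXiv:2602.03535, 2026.

\bibitem{MPZ}
S.~M\"uller, S.~Petra, and M.~Zisler.
Multilevel geometric optimization for regularised constrained linear inverse problems.
arXiv:2207.04934, 2022.

\bibitem{Nash}
S.~G. Nash.
A multigrid approach to discretized optimization problems.
\emph{Optim. Methods Softw.}, 14(1--2):99--116, 2000.

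\bibitem{SSZ}
O.~Shamir, N.~Srebro, and T.~Zhang.
Communication efficient distributed optimization using an approximate Newton-type method.
In \emph{Proc. ICML}, 2014. arXiv:1312.7853.

\bibitem{Teboulle}
M.~Teboulle.
A simplified view of first order methods for optimization.
\emph{Math. Program.}, 170:67--96, 2018.

\bibitem{Tseng}
P.~Tseng.
On accelerated proximal gradient methods for convex-concave optimization.
Manuscript, 2008.

\bibitem{VEP}
F.~Vanmaele, Y.~Elshiaty, and S.~Petra.
Multilevel optimization: geometric coarse models and convergence analysis.
arXiv:2505.11104, 2025.

\end{thebibliography}
\end{document}
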